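# Exact Uniform Rates for Nearest Neighbour Estimation of the Score Function

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $f$ be a density which is positive and twice differentiable on an open interval and zero elsewhere, let $Q$ be its quantile function, and put $J=f'(Q)/f(Q)$. Suppose that $f''$ is bounded on that interval and that $y(1-y)|J'(y)|\le K$. Given $K$ and $\varepsilon>0$, we construct nearest neighbour (N.N.) estimators $J_n^*$ such that, for every $\delta\in(0,1)$,

$$\limsup_{n\to\infty}\frac{n^{(1-\delta)/5}}{(\log n)^{3/5}}\sup_{n^{-\delta}\le y\le 1-n^{-\delta}}|J_n^*(y)-J(y)|\le(1+\varepsilon)C_*K\big(\delta^2(1-\delta)\big)^{1/5}\quad\text{a.s.},$$

where $C_*\approx0.943$. No estimators achieve this for all such $f$ with $1-\varepsilon$ in place of $1+\varepsilon$. Csörgő and Révész obtained a slower rate, for $\delta<1/24$ and under more conditions. For densities with $f\le M$ and $(y(1-y))^r|J^{(r)}(y)|\le K$, where $r\ge1$ is an integer, we also find the exact asymptotic minimax error on $[\tau_n,1-\tau_n]$, $\tau_n\to0$, whenever uniformly consistent estimation is possible there. It is possible if and only if $n\tau_n^3\to\infty$. For the subclass of densities vanishing at both ends of their support, the condition is $n\tau_n/\log^2n\to\infty$.

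## 1. Introduction

Let $X_1,X_2,\dots$ be independent, with distribution function $F$, density $f$ and quantile function $Q=F^{-1}$. For $0<y<1$ write

$$g(y)=f(Q(y)),\qquad J(y)=g'(y)=\frac{f'(Q(y))}{f(Q(y))},\qquad w(y)=y(1-y).\tag{1.1}$$

Then $-J$ is the score function, which generates the efficient rank procedures for location, and $I(f)=\int_0^1J^2$ is the Fisher information. We measure errors by $\|\psi\|_{[\tau]}=\sup_{\tau\le y\le1-\tau}|\psi(y)|$.

Hájek and Šidák (1967) and Beran (1974) estimated $J$ in $L^2$. Csörgő and Révész (1986) studied uniform convergence. They assumed that $w|J|/g$, $w^2/g$ and $f''$ are bounded, that $f$ has finite limits at the ends of its support and is monotone near an end where the limit is zero, and that

$$w|J'|\le K.\tag{1.2}$$

We call these the *C–R conditions*. For $0<\varepsilon<1/5$ they gave N.N. estimators with

$$\|J_{n,\varepsilon}-J\|_{[n^{-\delta}]}=O\big(n^{-1/5+\varepsilon}(\log n)^{1/2}\big)\ \text{ a.s.},\qquad0<\delta<\frac{5\varepsilon}{18}\wedge\Big(\frac\varepsilon{12}+\frac1{40}\Big),\tag{1.3}$$

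and deduced that $I(f)$ can be estimated consistently. Note that (1.3) requires $\delta<1/24$ and $\varepsilon>18\delta/5$.

Other work on score estimation has mostly concerned integrated squared error; see Cox (1985) and Bonis, Pham Ngoc and Tran (2026). Closest to our setting are Lewis, Feng, Reeve, Xu and Samworth (2025). For log-concave $f$, under growth conditions on $J$ or Hölder conditions on $\log f$, they construct confidence bands and obtain the minimax $L^2$ rates up to logarithms. Laws of the logarithm for quantile increments and quantile density estimators are due to Deheuvels and Mason (1992), Xiang (1994) and Viallon (2007). Exact sup-norm minimax constants on a fixed interval were found by Korostelev (1993) for regression, by Donoho (1994) for white noise, derivatives included, and by Korostelev and Nussbaum (1999) for densities. Gaïffas (2007) allowed the normalization to depend on the point. We know of no earlier determination of the best rate, or of the admissible intervals, in (1.3).

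Our aim is to determine both, together with the best constant. Let $X_{1:n}<\dots<X_{n:n}$ be the order statistics. For an integer $m\ge1$ put

$$g_{n,m}(u)=\frac{m}{n(X_{(j+1)m:n}-X_{jm:n})},\qquad\frac{jm}n\le u<\frac{(j+1)m}n,\quad1\le j\le\frac nm-1,$$

and $g_{n,m}=0$ elsewhere. Let $m(y)$ be the largest of $1,2,4,\dots$ not exceeding $1\vee\sqrt{nw(y)}$. Our estimators are obtained from

$$J_n(y,h)=-\frac1{h^2}\int\lambda'\Big(\frac{u-y}h\Big)g_{n,m(y)}(u)\,du,\tag{1.4}$$

where $\lambda$ is a window, by choosing $h$ from the data at each $y$. This modifies the construction of Csörgő and Révész, who use about $nh$ neighbours. With the much smaller number $m(y)$, the estimator can be linearized far into the tails without any lower bound on $f$ (Lemma 3.1).

We show in Consequence 3.1 that if (1.2) holds and $f''$ is bounded, then one sequence $J_n^*$, depending on $K$ and $\varepsilon$, satisfies

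$$\limsup_{n\to\infty}\frac{n^{(1-\delta)/5}}{(\log n)^{3/5}}\|J_n^*-J\|_{[n^{-\delta}]}\le(1+\varepsilon)C_*K\big(\delta^2(1-\delta)\big)^{1/5}\quad\text{a.s.}\tag{1.5}$$

for all $\delta\in(0,1)$. The same order is attained without knowing $K$. Neither the order nor the constant can be improved by any estimator, even if all the C–R conditions are assumed and $F$ is held fixed as $n\to\infty$ (Theorem 4.1).

The bound (1.5) comes from our main result, Theorem 3.3, which bounds the error at all points simultaneously when $f\le M$ and $w^r|J^{(r)}|\le K$. Theorem 4.1 shows that this bound gives the exact minimax error, and it identifies the intervals on which consistency is possible.

## 2. Preliminaries on Densities, Windows and Uniform Samples

Fix an integer $r\ge1$ and numbers $K,M>0$. We use two groups of conditions. The first concerns the distribution:

- **(F.1)** $f$ is positive and continuously differentiable on an open interval, and zero elsewhere;
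- **(F.2)** $w|J|\le\gamma G$ on $(0,1)$ for some $\gamma\ge1$, where $G=g\vee w$;
- **(F.3)** $f\le M$, $J$ is $r$ times differentiable, and $w^r|J^{(r)}|\le K$;
- **(F.4)** $g(0+)=g(1-)=0$.

The second concerns the window, which may take negative values:

- **(W.1)** $\lambda\in C^3(\mathbb R)$, $\lambda=0$ outside $(-1,1)$, and $\int\lambda=1$;
- **(W.2)** $\int v^j\lambda(v)\,dv=0$ for $1\le j<r$.

Conditions (F.1) and (W.1) are assumed throughout. Let $\mathcal F_r$ be the class defined by (F.3), and $\mathcal F_r^0$ the subclass where also (F.4) holds. The positive constants $C,c$, and those implicit in $O$ and $\asymp$, depend only on fixed parameters such as $\gamma,r,K,M,\lambda,\varepsilon$. In Consequences 3.1 and 3.2 they may also depend on $F$.

*Remark 2.1.* Under (F.2), $G$ is locally Lipschitz and $|(\log G)'|\le\gamma/w$ a.e. Since $|w'|\le1$, it follows that

$$w(u)\asymp w(x),\quad G(u)\asymp G(x),\quad|J(u)|\le CG(x)/w(x)\qquad\text{for }|u-x|\le w(x)/2.\tag{2.1}$$

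The accuracy at $y$ will be governed by

$$N(y)=nK^2w(y)^3/G(y)^2.$$

On $\mathcal F_r$ we have

$$nK^2\min(w^3/M^2,\,w)\le N\le nK^2w.\tag{2.2}$$

**Lemma 2.1.** *Let $F\in\mathcal F_r$ and $K_r=K/(r-1)!$. Then (F.2) holds with $\gamma=\gamma(r,K,M)$, we have $|J|\le K_r\log(1/w)+C$, and*

$$N(y)\ge c\,(y/x)^{1/2}N(x),\qquad0<x\le y\le1/2.\tag{2.3}$$

*If $g(0+)=0$, then also*

$$N(y)\ge\frac{nK^2w(y)}{(K_r\log(1/w(y))+C)^2},\qquad0<y\le1/2.\tag{2.4}$$

*The symmetric statements hold on $[1/2,1)$.*

*Proof.* On $[1/4,3/4]$ both $g$ and $g^{(r+1)}$ are bounded, hence so are the intermediate derivatives. Integrating repeatedly from $1/2$ gives

$$|J^{(j)}(u)|\le K_r(j-1)!\,u^{-j}+Cu^{1/2-j},\qquad u\le1/2,\quad j=r,\dots,1.$$

Thus $w|J'|\le C$ and $|J(u)|\le K_r\log(1/u)+C$ for $u\le1/2$. If $g(0+)=0$, one more integration gives $G\le w(K_r\log(1/w)+C)$ on $(0,1/2]$, which is (2.4).

By positivity of $g$ and Taylor's formula,

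$$0<g(y\pm w(y)/2)\le g(y)\pm w(y)J(y)/2+Cw(y).$$

This proves (F.2). For $x\le u\le y\le1/2$ we then have

$$|J(u)|\le|J(x)|+C\log(y/x)\le Cx^{-1}G(x)(1+\log(y/x)).$$

Hence $G(y)\le CG(x)(y/x)^{5/4}$, and (2.3) follows. ∎

The constants come from the optimal recovery problem

$$A_r=\sup\{\phi'(0):\ \|\phi\|_2\le1,\ \|\phi^{(r+1)}\|_\infty\le1\},$$

with norms on $\mathbb R$ and weak derivatives. For $N\ge3$ define the decreasing functions

$$b(N)=\Big(\frac{2\log N}{(2r+3)N}\Big)^{1/(2r+3)},\qquad\rho(N)=A_rK\,b(N)^r.\tag{2.5}$$

Suppose $\lambda$ has compact support and integral one, and satisfies (W.2). Taylor's formula gives a bounded function $P_\lambda$, vanishing outside the convex hull of $\{0\}\cup\operatorname{supp}\lambda$, such that

$$\psi(0)=\int\lambda\psi+\int P_\lambda\psi^{(r)}\tag{2.6}$$

whenever $\psi^{(r)}$ is locally bounded. Taking $\psi=\phi'$ shows that $A_r\le\|\lambda'\|_2+\|P_\lambda\|_1<\infty$. The next lemma is a smooth, compactly supported form of the duality used by Donoho (1994).

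**Lemma 2.2.** *Let $\varepsilon\in(0,1)$.*

*(i) There are $R>0$ and a window satisfying (W.1) and (W.2) such that*

$$R^r\|P_\lambda\|_1+R^{-3/2}\|\lambda'\|_2\le(1+\varepsilon)A_r.$$

*(ii) There is an odd $\phi\in C_c^\infty$ with $\|\phi\|_2\le1$, $\|\phi^{(r+1)}\|_\infty\le1$ and $\phi'(0)\ge(1-\varepsilon)A_r$.*

*Proof.* (i) Take $\lambda_0\in C_c^\infty$ with integral one satisfying (W.2). For $\chi\in C_c^\infty$ the function $\lambda_1=\lambda_0+\chi^{(r)}$ has the same properties, and $P_{\lambda_1}=P_{\lambda_0}-(-1)^r\chi$. Give $L^2\times L^1$ the sum norm. Then $d=\inf_\chi(\|\lambda_1'\|_2+\|P_{\lambda_1}\|_1)$ is the distance from $(-\lambda_0',P_{\lambda_0})$ to the subspace $\{(\chi^{(r+1)},(-1)^r\chi)\}$.

By the Hahn–Banach theorem some pair $(\phi,\psi)$ with $\|\phi\|_2\le1$ and $\|\psi\|_\infty\le1$ annihilates this subspace and satisfies $d=-\int\lambda_0'\phi+\int P_{\lambda_0}\psi$. Annihilation means that $\psi=\phi^{(r+1)}$. Hence $d=\phi'(0)\le A_r$ by (2.6). Choose $\lambda_1$ nearly attaining $d$, with support in $(-R,R)$, and put $\lambda(v)=R\lambda_1(Rv)$.

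(ii) Take the odd part of a nearly extremal function and convolve it with a narrow, even, smooth density of compact support. Neither norm increases, $\phi'(0)$ changes arbitrarily little, and all derivatives become bounded. Now multiply by $\omega(\cdot/L)$, where $\omega\in C_c^\infty$ is even, $0\le\omega\le1$, and $\omega=1$ near zero. This increases $\|\phi^{(r+1)}\|_\infty$ by $O(1/L)$ at most. Take $L$ large and renormalize. ∎

*Remark 2.2.* The constant in (1.5) is $C_*=(2/5)^{1/5}A_1$. By oddness and scaling, $A_1=(2V)^{-1/5}$, where $V$ is the minimum of $\int_0^\infty\phi^2$ subject to $\phi(0)=0$, $\phi'(0)=1$ and $|\phi''|\le1$. This is the problem of Fuller (1963); for its use in statistics see Leonov (1997). Its solution obeys $\phi''=-\operatorname{sign}(\phi+\mu\phi'|\phi'|)$ with $\mu=((\sqrt{33}-1)/24)^{1/2}$. From one zero of $\phi$ to the next the slope is multiplied by $-s$, where $s=((1-2\mu)/(1+2\mu))^{1/2}$. Summing over the arches,

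$$V=\frac2{15}+\frac{(23s^4-14s^2+23)\sqrt{(1+s^2)/2}}{120(1-s^5)}\approx0.2684,\qquad C_*=(5V)^{-1/5}\approx0.943.$$

The proofs below do not use this evaluation.

Let $U_i=F(X_i)$, let $E_n$ be the empirical distribution function of $U_1,\dots,U_n$, and put $\alpha_n(u)=E_n(u)-u$. We need two standard bounds, valid for every $p\ge2$.

**Lemma A.** *If $I\subset[0,1]$ is an interval of length $d\ge1/n$, then $\|\operatorname{osc}_I\alpha_n\|_p\le C_p(d/n)^{1/2}$.*

Indeed, by stationarity of increments and halving, it suffices to consider $I=[0,d]$ with $1/(2n)\le d\le1/2$. Apply Doob's inequality to the martingale $\alpha_n(u)/(1-u)$, and Rosenthal's inequality to $\alpha_n(d)$.

**Lemma B.** *The variable $Z=\frac nm(U_{i+m:n}-U_{i:n})-1$ satisfies $\|Z\|_p\le C_pm^{-1/2}$.*

Indeed, if $S_k$ are partial sums of independent standard exponentials, then $Z$ is distributed as $nS_m/(mS_{n+1})-1$, which is independent of $S_{n+1}$. Thus $\|Z\|_p\|S_{n+1}\|_p=\|nS_m/m-S_{n+1}\|_p\le C_pnm^{-1/2}$.

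## 3. Rates of Consistency of the Estimators

For $0<h<w(y)$ put

$$J(y,h)=\int\lambda(v)J(y+hv)\,dv,\qquad W_n(y,h)=h^{-1/2}\sum_{i=1}^n\lambda'\Big(\frac{U_i-y}h\Big),$$

$$\sigma_n(y,h)=\|\lambda'\|_2\,G(y)\Big(\frac{2\log(w(y)/h)}{nh^3}\Big)^{1/2}.$$

We estimate $G$ by $G_n(y)=g_{n,m(y)}(y)\vee w(y)$. We work on the boxes

$$D(x,\eta)=\{(y,h):\ |y-x|\le w(x)/8,\ \ \eta w(x)\le h\le2\eta w(x)\},$$

and call a box *admissible for $n$* if $\eta\le1/16$ and $nw(x)\eta^3\ge1/16$.

The first lemma replaces spacings by a sum of independent terms. Its last step is a local version of the representation of Bahadur (1966) and Kiefer (1967).

**Lemma 3.1.** *Assume (F.2), let $D(x,\eta)$ be admissible for $n$, and let $p>0$. With probability at least $1-C_p\eta^p$, all $(y,h)\in D(x,\eta)$ satisfy*

$$\Big|J_n(y,h)-J(y,h)+\frac{g(y)W_n(y,h)}{nh^{3/2}}\Big|\le\frac{C\eta^{1/8}G(y)}{(nh^3)^{1/2}},\qquad\Big|\frac{G_n(y)}{G(y)}-1\Big|\le C\eta^{1/8}.\tag{3.1}$$

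*Proof.* We may assume that $\eta$ is small. Write $w=w(x)$, $G=G(x)$ and $t=nw$, so that $t^{-1}\le16\eta^3$. Let $B=[x-w/4,x+w/4]$ and $B'=[x-w/2,x+w/2]$. Every interval $[y-h,y+h]$ under consideration lies in $B$.

On the box, $m(y)$ takes at most two values, both of order $t^{1/2}$. It suffices to treat one of them, $m$. There are $O(t^{1/2})$ cells $[jm/n,(j+1)m/n)$ meeting $B$. They have length at most $2wt^{-1/2}$ and lie in $[x-w/3,x+w/3]$. Let $\beta$ be continuous and linear on each of them, with $\beta(i/n)=U_{i:n}-i/n$ at their endpoints. Its slope $Z(u)$ is, on each cell, a variable of the kind in Lemma B.

Outside an event of probability $O(\eta^p)$ we have

$$\sup_{B'}|\alpha_n|\le\eta^{-1/8}wt^{-1/2},\tag{3.2}$$

$$|\alpha_n(u)-\alpha_n(v)|\le wt^{-17/24}\quad\text{for }u,v\in B',\ |u-v|\le wt^{-4/9},\tag{3.3}$$

$$\sup_B|Z|\le t^{-1/5},\qquad\int_BZ^8\le\eta^{-1/2}wt^{-2}.\tag{3.4}$$

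Each of these follows from Markov's inequality with a sufficiently high moment:

- For (3.2), apply Lemma A to an interval of length at most $3w$ containing $B'$ and the nearer endpoint of $[0,1]$.
- For (3.3), apply it to $O(t^{4/9})$ overlapping intervals of length $2wt^{-4/9}$. The resulting norms are $O(wt^{-13/18})$, and $13/18>17/24$.
- For (3.4), Lemma B shows that each fixed moment norm of $Z(u)$ is $O(t^{-1/4})$. Use a union bound over the cells for the supremum, and Minkowski's inequality for the integral.

Assume (3.2)–(3.4). Note that $\eta^{-1/8}t^{-1/2}\le Ct^{-11/24}=o(t^{-4/9})$. If $i/n$ is an endpoint of one of our cells, (3.2) gives $E_n(x-w/2)<i/n\le E_n(x+w/2)$. Hence $U_{i:n}\in B'$. Also $\beta(i/n)=-\alpha_n(U_{i:n})$. For $u$ in that cell it follows that

$$|U_{i:n}-u|\le3\eta^{-1/8}wt^{-1/2}\le wt^{-4/9}.\tag{3.5}$$

By linear interpolation, therefore,

$$|\beta|\le\eta^{-1/8}wt^{-1/2},\qquad|\beta+\alpha_n|\le wt^{-17/24}\qquad\text{on }B.\tag{3.6}$$

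Since $Q'=1/g$, the mean value theorem gives $g_{n,m}(u)=g(\xi)/(1+Z(u))$, where $\xi$ lies between the two uniform order statistics belonging to the cell of $u$. By (2.1), (3.4) and (3.5),

$$|g_{n,m}-g+gZ|\le CG\,(\eta^{-1/8}t^{-1/2}+Z^2)\qquad\text{on }B.\tag{3.7}$$

Together with (3.4), this proves the second part of (3.1).

For the first part put $\ell(u)=h^{-2}\lambda'((u-y)/h)$ and

$$\Delta=Gh^{-1}\eta^{-3/8}t^{-1/2}\asymp\eta^{1/8}G(y)(nh^3)^{-1/2}.$$

We have $J_n(y,h)-J(y,h)=-\int\ell\,(g_{n,m}-g)$. By Hölder's inequality and (3.4), $h^{-1}\int_{y-h}^{y+h}Z^2\le C\eta^{-3/8}t^{-1/2}$. So (3.7) yields

$$J_n(y,h)-J(y,h)=\int\ell gZ+O(\Delta).$$

By (2.1), the function $\ell\,(g-g(y))$ has total variation at most $CG/(hw)$. Integration by parts and the first bound in (3.6) give $\int\ell\,(g-g(y))Z=O(\Delta)$. The second bound in (3.6) gives

$$\int\ell Z=-\int\ell'\beta=\int\ell'\alpha_n+O(h^{-2}wt^{-17/24}).$$

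Here $\int\ell'\alpha_n=-W_n(y,h)/(nh^{3/2})$, because $\int\ell=0$. Finally,

$$Gh^{-2}wt^{-17/24}\le Gh^{-1}t^{-1/2}\eta^{-1}t^{-5/24}\le C\Delta.\qquad∎$$

The next lemma is a finite-sample form of the upper half of the law of the logarithm (cf. Stute, 1982).

**Lemma 3.2.** *For each $q>1$ there are $C,c>0$ such that every box admissible for $n$ satisfies*

$$P\Big\{\max_{k\le n}\sup_{D(x,\eta)}|W_k|>q\|\lambda'\|_2\sqrt{2n\log(1/\eta)}\Big\}\le C\eta^c.$$

*Proof.* Again let $\eta$ be small and $w=w(x)$. Choose $\theta>0$ with $q'=1+5\theta<q$. Take a net in the box with mesh $\eta^{1+2\theta}w$ and $O(\eta^{-1-4\theta})$ points.

The summands of $W_k(y,h)$ are centred, have variance $\|\lambda'\|_2^2$, and are bounded by $Ch^{-1/2}$. Moreover $nh\ge\eta^{-2}/16$. Put $z=q'\|\lambda'\|_2\sqrt{2n\log(1/\eta)}$. The maximal form of Bernstein's inequality gives

$$P\Big\{\max_{k\le n}|W_k(y,h)|>z\Big\}\le2\exp\Big(-\frac{z^2}{2n\|\lambda'\|_2^2+Czh^{-1/2}}\Big)\le2\eta^{q'}.$$

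The sum over the net is $O(\eta^\theta)$.

Let $(y',h')$ be a net point nearest to $(y,h)$. The difference of the two corresponding functions $h^{-1/2}\lambda'((\cdot-y)/h)$ has integral zero and total variation at most $C\eta^{2\theta}(\eta w)^{-1/2}$. It is supported in $I=[y'-3\eta w,y'+3\eta w]$. Hence

$$|W_k(y,h)-W_k(y',h')|\le C\eta^{2\theta}(\eta w)^{-1/2}\,k\operatorname{osc}_I\alpha_k.$$

The sequence $k\operatorname{osc}_I\alpha_k$ is a submartingale. By Doob's inequality and Lemma A with large $p$, outside an event of probability $O(\eta)$ its maximum over $k\le n$ is at most $\eta^{-\theta}(n\eta w)^{1/2}$ at all net points. The discretization error is then $O(\eta^\theta\sqrt n)$, which is absorbed since $q'<q$. ∎

For $\kappa>0$ let

$$H_n(\kappa)=\{(y,h):\ 0<y<1,\ \ nh^3\ge w(y)^2,\ \ h\le n^{-\kappa}w(y)\}.$$

**Theorem 3.1.** *Assume (F.2).*

*(i) For each $q>1$ there are $C,c>0$ such that, for any box $D(x,\eta)$ admissible for $n$, with probability at least $1-C\eta^c$ we have throughout the box*

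$$|J_n(y,h)-J(y,h)|\le q\,\sigma_n(y,h),\qquad q^{-1}\le G_n(y)/G(y)\le q.\tag{3.8}$$

*(ii) For each $q>1$ and $\kappa>0$, almost surely (3.8) holds throughout $H_n(\kappa)$ for all large $n$.*

*Proof.* Part (i) follows from the two lemmas, since $g\le G$ and $\log(w(y)/h)=\log(1/\eta)+O(1)$ on the box.

For (ii), let $\mathcal X$ consist of the points $\frac12(15/16)^j$, $j\ge0$, and their reflections about $1/2$. The intervals $|y-x|\le w(x)/8$, $x\in\mathcal X$, cover $(0,1)$. For large $n$, the set $H_n(\kappa)$ is therefore covered by the boxes admissible for $n$ with $x\in\mathcal X$ and dyadic $\eta\le2n^{-\kappa}$. There are $O(\log^2n)$ of these. By Lemma 3.1 with $p=2/\kappa$ and the Borel–Cantelli lemma, (3.1) eventually holds on all of them.

Let $n_i=\lceil q^i\rceil$. The boxes used for $n_{i-1}<n\le n_i$ are admissible for $n_i$, number $O(i^2)$, and have $\eta\le2n_{i-1}^{-\kappa}$. Their exceptional probabilities in Lemma 3.2, with $n=n_i$, are summable over $i$. Since $n_i/n_{i-1}\to q$, we obtain (3.8) with $q^2$ in place of $q$. As $q>1$ is arbitrary, this suffices. ∎

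Suppose now that $F\in\mathcal F_r$ and (W.2) holds. By (2.6),

$$|J(y,h)-J(y)|\le\|P_\lambda\|_1Kh^r(w(y)-h)^{-r}.$$

Take $h=\zeta w(y)b$, where $b=b(N)$ and $N=N(y)$. Since $2\log(1/b)\sim Nb^{2r+3}$, as $N\to\infty$ we have

$$\begin{aligned}\sup_{h'\le h}|J(y,h')-J(y)|&\le(1+o(1))\,\zeta^r\|P_\lambda\|_1Kb^r,\\ \sigma_n(y,h)&=(1+o(1))\,\zeta^{-3/2}\|\lambda'\|_2Kb^r,\\ nh^3/w(y)^2&\ge K^{-2}\zeta^3Nb^3\to\infty.\end{aligned}\tag{3.9}$$

These relations are uniform in $n$, $y$, $F$, and $\zeta$ in compact subsets of $(0,\infty)$. In particular, for large $n$, the inequality $N(y)\ge n^\kappa$ implies $(y,h)\in H_n(\kappa/(2r+4))$.

Our first choice of bandwidth needs no information about $F$. It is the method of Lepski (1990), in the form given by Goldenshluger and Nemirovski (1997). Let $\hat\sigma_n$ be $\sigma_n$ with $G_n$ in place of $G$. For those $h_j=2^j(w(y)^2/n)^{1/3}$, $j\ge0$, which do not exceed $w(y)/4$, form the closed intervals with centre $J_n(y,h_j)$ and radius $3\hat\sigma_n(y,h_j)$. Intersect them in order of increasing $j$, and let $\tilde J_n(y)$ be the midpoint of the last nonempty intersection. If there are no such $h_j$, put $\tilde J_n(y)=0$.

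**Theorem 3.2.** *Assume (F.2) and let $\kappa>0$. Almost surely, for all large $n$,*

$$|\tilde J_n(y)-J(y)|\le17\,\sigma_n(y,h)$$

*for every $(y,h)\in H_n(\kappa)$ with $\sup_{h'\le h}|J(y,h')-J(y)|\le\sigma_n(y,h)$. In particular, if $F\in\mathcal F_r$ and (W.2) holds, then almost surely, for all large $n$,*

$$|\tilde J_n(y)-J(y)|\le C\rho(N(y))\qquad\text{whenever }N(y)\ge n^\kappa.\tag{3.10}$$

*Proof.* The function $\sigma_n(y,\cdot)$ is decreasing. So by Theorem 3.1(ii), every interval with $h_j\le h$ contains $J(y)$. The last of these therefore also contains $\tilde J_n(y)$. It has $h_j>h/2$, so its length is at most $(6\cdot2^{3/2}+o(1))\sigma_n(y,h)$. For (3.10), use Lemma 2.1 and take $\zeta$ small in (3.9). ∎

Our second choice uses $r$, $K$ and a number $\varepsilon\in(0,1)$, but not $M$. Take $\lambda$ and $R$ from Lemma 2.2(i), applied with $\varepsilon/2$, and set

$$\hat N(y)=3\vee\frac{nK^2w(y)^3}{G_n(y)^2},\qquad\hat J_n(y)=J_n\big(y,\,Rw(y)\,b(\hat N(y))\big).$$

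**Theorem 3.3.** *Let $F\in\mathcal F_r$, and consider the inequality*

$$|\hat J_n(y)-J(y)|\le(1+\varepsilon)A_rK\Big(\frac{2\log N(y)}{(2r+3)N(y)}\Big)^{r/(2r+3)}.\tag{3.11}$$

*(i) There are $C,c>0$, depending only on $r,K,M,\varepsilon$, such that for all $n$ and $z\ge3$, with probability at least $1-Cz^{-c}$, (3.11) holds for all $y$ with $N(y)\ge z$.*

*(ii) For each $\kappa>0$, almost surely, for all large $n$, (3.11) holds for all $y$ with $N(y)\ge n^\kappa$.*

*Proof.* Fix $q\in(1,2)$ with $q^{r+3}(1+\varepsilon/2)<1+\varepsilon$. Suppose that $N=N(y)$ is large and that (3.8) holds at all the pairs

$$(y,\ \zeta w(y)b(N)),\qquad R/2\le\zeta\le2R.\tag{3.12}$$

Then $q^{-2}\le\hat N(y)/N\le q^2$, so the bandwidth of $\hat J_n(y)$ has the form (3.12) with $R/q\le\zeta\le Rq$. By (3.8) and (3.9),

$$|\hat J_n(y)-J(y)|\le(1+o(1))\,q^{r+3}\big(R^r\|P_\lambda\|_1+R^{-3/2}\|\lambda'\|_2\big)Kb(N)^r.$$

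This gives (3.11). Part (ii) now follows from Theorem 3.1(ii).

In (i) we may assume that $z$ is large. Call $x\in\mathcal X$ relevant if $N(y)\ge z$ for some $y$ with $|y-x|\le w(x)/8$. By (2.1), $N\asymp N(x)\ge cz$ on that whole interval. The corresponding pairs (3.12) are covered by a bounded number of boxes $D(x,\eta)$ with $\eta\asymp b(N(x))$, and these are admissible by (3.9). By Theorem 3.1(i), the probability that (3.8) fails on one of them is at most $CN(x)^{-c}$.

By (2.2) there are only finitely many relevant points. If $x_*$ is the smallest one in $(0,1/2]$, then (2.3) gives

$$\sum_{x\in\mathcal X\cap[x_*,1/2]}N(x)^{-c}\le Cz^{-c}\sum_{j\ge0}(15/16)^{cj/2}\le Cz^{-c}.$$

The points in $[1/2,1)$ are treated symmetrically. ∎

To obtain (1.5), take $r=1$ and test at each end whether the density vanishes there. For $n\ge64$ and $y\le1/2$ put

$$J_n^*(y)=\begin{cases}\tilde J_n(y\vee n^{-1/6})&\text{if }G_n(n^{-1/6})>n^{-1/12},\\ \hat J_n(y)&\text{otherwise.}\end{cases}$$

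For $y>1/2$ use $y\wedge(1-n^{-1/6})$ and $G_n(1-n^{-1/6})$ instead.

**Consequence 3.1.** *If (1.2) holds and $f''$ is bounded on the interval where $f>0$, then (1.5) holds for every $\delta\in(0,1)$. If $\hat J_n$ is replaced by $\tilde J_n$ in the definition of $J_n^*$, the estimator does not depend on $K$, and the left side of (1.5) is still finite a.s.*

*Proof.* By (1.2), $J$ is integrable. So $g$ extends continuously to $[0,1]$, and $F\in\mathcal F_1$ for some $M$. We treat $y\le1/2$. Theorem 3.1(ii) gives $G_n(n^{-1/6})/G(n^{-1/6})\to1$ a.s.

If $g(0+)=0$, then $G(n^{-1/6})=O(n^{-1/6}\log n)$, so eventually $J_n^*=\hat J_n$ on $(0,1/2]$. By (2.4),

$$N(y)\ge(1+o(1))\frac{n^{1-\delta}}{(\delta\log n)^2}\qquad\text{on }[n^{-\delta},1/2].$$

Inserting this in (3.11) gives (1.5). Inserting it in (3.10) gives the second assertion.

If $g(0+)>0$, the first line of the definition eventually applies. On $(0,3/4]$ the function $g$ is bounded away from zero and $(gJ)'=f''(Q)/g$ is bounded. Hence $J$ and $J'=((gJ)'-J^2)/g$ are bounded there. Take $h=n^{-1/5}$ and $n^{-1/6}\le y\le1/2$. Then $(y,h)\in H_n(1/31)$ for large $n$, the bias is $O(n^{-1/5})$ at all $h'\le h$, and $\sigma_n(y,h)\asymp n^{-1/5}(\log n)^{1/2}$. By Theorem 3.2 the error at these $y$ is $O(n^{-1/5}(\log n)^{1/2})$.

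For $y<n^{-1/6}$ the error is consequently $O(n^{-1/6})$. Such $y$ enter (1.5) only if $\delta>1/6$, and then $(1-\delta)/5<1/6$. Both errors are thus negligible in (1.5). ∎

Let $\bar J_n=\tilde J_n$ on $[n^{-\delta},1-n^{-\delta}]$ and $\bar J_n=0$ elsewhere, and put $I_n=\int_0^1\bar J_n^2$.

**Consequence 3.2.** *Assume (W.2). Almost surely, both $\|\bar J_n-J\|_{L^2(0,1)}$ and $|I_n-I(f)|$ are*

$$\begin{cases}O\big((\log n/n)^{r/(2r+3)}\big)&\text{if }F\in\mathcal F_r^0\text{ and }2r/(2r+3)<\delta<1,\\ O(n^{-\delta/2}\log n)&\text{if }F\in\mathcal F_r\text{ and }0<\delta<1/3.\end{cases}$$

*Proof.* By Lemma 2.1, $I(f)<\infty$, and the two omitted tails contribute $O(n^{-\delta}\log^2n)$ to $\int(\bar J_n-J)^2$. On the remaining interval apply (3.10), and write $s=2r/(2r+3)$.

In the first case $N\ge cnw/\log^2(1/w)$. Since $s<1$, the integral is $O((\log n/n)^s)$. In the second case $N\ge cnw^3$. Since $3s>1$, the integral is $O(n^{-\delta}(n^{3\delta-1}\log n)^s)=o(n^{-\delta})$. Finally, $|I_n^{1/2}-I(f)^{1/2}|\le\|\bar J_n-J\|_{L^2(0,1)}$. ∎

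*Remark 3.1.* Thus $I_n\to I(f)$ a.s., at a polynomial rate, under (F.1) and (1.2) alone when $\delta<1/3$. For the integrated squared error, Csörgő and Révész (1986, Remark 3.3) had $O(n^{-1/9+\varepsilon})$ under the C–R conditions with bounded $J'$. Consequence 3.2 gives $O(n^{-1/3+\varepsilon})$ under (1.2), and $O((\log n/n)^{2/5})$ if (F.4) holds as well. We do not claim that the rates of Consequence 3.2 are optimal.

## 4. Optimality of the Rates and of the Constants

Let $\tau_n\in(0,1/2)$ with $\tau_n\to0$, and let $\mathcal G$ be either $\mathcal F_r$ or $\mathcal F_r^0$. Put

$$\Gamma(\tau)=\begin{cases}M&\text{if }\mathcal G=\mathcal F_r,\\ K_r\,\tau\log(1/\tau)&\text{if }\mathcal G=\mathcal F_r^0,\end{cases}\qquad N_n=\frac{nK^2\tau_n^3}{\Gamma(\tau_n)^2}.$$

An estimator $T_n$ is any jointly measurable function of $y$ and $X_1,\dots,X_n$. We use the random signs of Korostelev (1993). Here they act through a change of variable in the quantile function, and on infinitely many scales at once.

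**Lemma 4.1.** *For each $\theta\in(0,1/5)$ there is $N_*\ge3$ with the following property. Every infinite set of integers on which $N_n\ge N_*$ contains a sequence $n_1<n_2<\cdots$ for which there is a random $F\in\mathcal G$ such that, for all estimators,*

$$\mathbb E\,P_F\{\|T_n-J\|_{[\tau_n]}<(1-5\theta)\rho(N_n)\}\le N_n^{-1/2},\qquad n=n_1,n_2,\dots\tag{4.1}$$

*If $\mathcal G=\mathcal F_1^0$, every realization of $F$ satisfies the C–R conditions.*

*Proof.* Fix $q\in(1,2)$ with $q^r(1-\theta)<1$. Take $\phi$ from Lemma 2.2(ii) with $\varepsilon=\theta$, supported in $(-d,d)$ say. Since $\phi$ is odd, $\Phi(v)=\int_{-\infty}^v\phi$ is also supported there.

*Step 1: the unperturbed distribution.* Let $L\ge1$ be a large constant. Choose the $n_i$ so that the numbers $t_i=\tau_{n_i}$ satisfy $t_1<e^{-4L}$ and $t_{i+1}\le t_i^2$. We construct a smooth, positive, concave $g_0$ on $(0,1)$, affine on each $[t_i,2t_i]$, with

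$$g_0\le(1-\theta)M,\qquad w^r|g_0^{(r+1)}|\le K,\qquad g_0(u)\sim(1-\theta)\Gamma(u)\quad(u\to0).\tag{4.2}$$

For $\mathcal F_r$ take $g_0=(1-\theta)M$. For $\mathcal F_r^0$ take a smooth $\omega$ with $0\le\omega\le1$, equal to one on $[-1,1]$ and to zero outside $(-2,2)$. Set $t_0=1$ and

$$\chi(v)=1-\sum_{i\ge0}\omega\Big(\frac{\log(v/t_i)}L\Big),\qquad g_0(u)=(1-\theta)K_r\int_0^1(u\wedge v)\big(1-(u\vee v)\big)\frac{\chi(v)}v\,dv.$$

The summands have disjoint supports, so $0\le\chi\le1$. Also $\chi$ vanishes on $[e^{-L},1]$ and on each $[t_i,2t_i]$, $i\ge1$. We have

$$g_0''(u)=-(1-\theta)K_r\chi(u)/u,\qquad g_0(0+)=g_0(1-)=0,\qquad0<g_0\le Ke^{-L}.$$

Since $|u^j\chi^{(j)}(u)|\le C/L$ for $1\le j\le r$, Leibniz's rule gives $|g_0^{(r+1)}(u)|\le(1-\theta)(1+C/L)Ku^{-r}$. So the first two parts of (4.2) hold for large $L$. Only $O(\log\log(1/u))$ of the supports meet $(u,1)$. Hence

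$$g_0'(u)=(1-\theta)K_r\log(1/u)+O(\log\log(1/u)),$$

which gives the third part.

In either case let $Q_0(u)=\int_{1/2}^u1/g_0$. Keeping $g_0$ fixed, discard finitely many $i$ so that, for the remaining ones,

$$\Gamma(t_i)\ge Kt_i,\qquad1-2\theta\le g_0/\Gamma(t_i)\le1\quad\text{on }[t_i,qt_i].\tag{4.3}$$

*Step 2: the perturbations.* For $n=n_i$ write $\tau=t_i$, $N=N_n$, $b=b(N)$, and put

$$h=\tau b,\qquad a=(1-\theta)K\tau b^{r+1}/\Gamma(\tau).$$

By (4.3) and the definitions,

$$a\le b^{r+1},\qquad nh\ge Nb,\qquad\frac{nha^2}2=(1-\theta)^2\frac{\log N}{2r+3}.\tag{4.4}$$

Place $k=\lfloor(q-1)/(2db)\rfloor$ disjoint intervals $I_j=(y_j-dh,y_j+dh)$ in $[\tau,q\tau]$. With independent symmetric signs $s_j$, define

$$\Psi(u)=u-s_jah\,\Phi\big((u-y_j)/h\big),\qquad u\in I_j.$$

Do this independently for every $i$, and let $\Psi(u)=u$ elsewhere. For large $N_*$, the map $\Psi$ is an increasing diffeomorphism of $(0,1)$ which maps each $I_j$ onto itself.

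Let $F$ have quantile function $Q_0\circ\Psi$. Then $g=g_0(\Psi)/\Psi'$ is smooth and positive, so (F.1) holds. Put $\mu_j=hg_0'(y_j)/g_0(y_j)$. Concavity and positivity of $g_0$ give $|\mu_j|\le b$. As $g_0$ is affine on $I_j$,

$$(g-g_0)(y_j+hv)=s_ja\,g_0(y_j)\,\frac{(1+\mu_jv)\phi(v)-\mu_j\Phi(v)}{1-s_ja\phi(v)},\qquad|v|\le d.\tag{4.5}$$

The fraction equals $\phi+O(b)$ in $C^{r+1}[-d,d]$. For large $N_*$, therefore, on $I_j$ we have $g\le M$ and

$$|g^{(r+1)}|\le(1+O(b))(1-\theta)K\tau^{-r}\le K(q\tau)^{-r}\le Kw^{-r}.$$

Since also $g\asymp g_0$, we conclude that $F\in\mathcal G$. Moreover, by (4.3) and (4.5),

$$s_j\big(J(y_j)-g_0'(y_j)\big)=g_0(y_j)\frac ah\big(\phi'(0)+O(b)\big)\ge(1-5\theta)\rho(N).\tag{4.6}$$

If $\mathcal G=\mathcal F_1^0$, then $J-g_0'$ is bounded. So near zero $g(u)\asymp u\log(1/u)$ and $J(u)\sim(1-\theta)K\log(1/u)$, while near one $g$ is a positive multiple of $1-u$. Thus $f$ tends to zero monotonically at both ends. The functions $w|J|/g$, $w^2/g$ and $f''(Q)=g(J^2+gJ')$ are bounded, and the C–R conditions hold.

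*Step 3: recovery of the signs.* Fix $n=n_i$ and condition on the signs of all other levels. By (4.6), on the event in (4.1) the sign of $T_n(y_j)-g_0'(y_j)$ equals $s_j$ for every $j\le k$. We bound the probability that any rule finds all $k$ signs.

The data are equivalent to $\Psi(U_1),\dots,\Psi(U_n)$. The numbers $\nu_j$ of these points in the $I_j$ are jointly independent of the signs, and each is binomial with mean $\bar\nu=2dnh$. Given these numbers, the samples in different $I_j$ are independent, and the law of the $j$th depends only on $s_j$. The remaining points carry no information about the $s_j$. The probability of finding all signs is thus at most $\mathbb E\prod_j(1-\pi(\nu_j))$, where $\pi(\nu)$ is the Bayes error for one sign from $\nu$ points.

Let $\mathbb E_0$ refer to the uniform law on $I_j$. The two possible densities with respect to this law are $p_\pm=1/\Psi'(\Psi^{-1})$. Since $\int\phi=0$ and $\|\phi\|_2\le1$,

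$$-\mathbb E_0\log p_\pm=\frac1{2d}\int(1\mp a\phi)\log(1\mp a\phi)\le(1+O(a))\frac{a^2}{4d},\qquad\mathbb E_0\log^2p_\pm=O(a^2).$$

Let $\Lambda_\pm$ be the likelihood ratios of $\nu\le(1+\theta)\bar\nu$ points. The expected minimum of two variables is at least the smaller mean minus the sum of the standard deviations. So by Jensen's inequality and (4.4),

$$\begin{aligned}\pi(\nu)&=\tfrac12\mathbb E_0\min(\Lambda_+,\Lambda_-)\ge\tfrac12\exp\mathbb E_0\min(\log\Lambda_+,\log\Lambda_-)\\&\ge\tfrac12\exp\Big(-(1+O(a))(1+\theta)(1-\theta)^2\frac{\log N}{2r+3}-O\big(\sqrt{\log N}\big)\Big)\ge N^{-(1-\theta)/(2r+3)}\end{aligned}$$

for large $N_*$. By the inequalities of Chebyshev and Markov, the probability that more than half of the $\nu_j$ exceed $(1+\theta)\bar\nu$ is at most $2/(\theta^2\bar\nu)$. The probability of finding all signs is therefore at most

$$\frac C{Nb}+\exp\Big(-\frac k2N^{-(1-\theta)/(2r+3)}\Big).$$

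Since $k\asymp(N/\log N)^{1/(2r+3)}$, this is at most $N^{-1/2}$ for large $N_*$. ∎

**Theorem 4.1.** *Let $\tau_n\to0$ and $\varepsilon\in(0,1)$.*

*(i) If $N_n\to\infty$, then $\rho(N_n)$ is the exact asymptotic minimax error over $\mathcal G$, in the following sense. With $\hat J_n$ constructed for $\varepsilon/2$,*

$$\sup_{F\in\mathcal G}P_F\{\|\hat J_n-J\|_{[\tau_n]}>(1+\varepsilon)\rho(N_n)\}\to0,$$

$$\inf_{T_n}\sup_{F\in\mathcal G}P_F\{\|T_n-J\|_{[\tau_n]}\ge(1-\varepsilon)\rho(N_n)\}\to1.$$

*(ii) If $N_n\to\infty$, then for every sequence of estimators there is a fixed $F\in\mathcal G$ such that*

$$\limsup_{n\to\infty}\|T_n-J\|_{[\tau_n]}/\rho(N_n)\ge1-\varepsilon\quad\text{a.s.}$$

*For $\mathcal G=\mathcal F_1^0$, this $F$ may be taken to satisfy the C–R conditions.*

*(iii) Estimators with $\|T_n-J\|_{[\tau_n]}\to0$ in probability for every $F\in\mathcal G$ exist if and only if $N_n\to\infty$. This condition is equivalent to $n\tau_n^3\to\infty$ for $\mathcal F_r$, and to $n\tau_n/\log^2n\to\infty$ for $\mathcal F_r^0$.*

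*Proof.* By (2.2) and (2.4), $N(y)\ge(1-o(1))N_n$ uniformly over $y\in[\tau_n,1-\tau_n]$ and $F\in\mathcal G$. The function $\rho$ is decreasing and regularly varying, so Theorem 3.3(i) gives the first limit in (i). By Lemma 4.1 with $\theta=\varepsilon/5$, every subsequence has a further subsequence along which the second limit holds. This proves (i).

For (ii), apply Lemma 4.1 with $\theta=\varepsilon/5$ to an infinite set on which $N_n\ge N_*$ and $\sum N_n^{-1/2}<\infty$. For almost every realization of $F$, the probabilities in (4.1) are summable. Fix such an $F$ and use the Borel–Cantelli lemma.

Sufficiency in (iii) follows from (i). If $N_n\not\to\infty$, there is a constant $N'\ge N_*$ with $N_n\le N'$ for infinitely many $n$. For these $n$, increase $\tau_n$ until $N_n=N'$. The new sequence still tends to zero, and the errors can only decrease. Apply Lemma 4.1 with $\theta=1/10$. Consistency at every $F\in\mathcal G$ would make the left side of (4.1) tend to one, by dominated convergence. This is a contradiction.

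It remains to check that $n\tau_n/\log^2(1/\tau_n)\to\infty$ is equivalent to $n\tau_n/\log^2n\to\infty$. The latter implies $\log(1/\tau_n)\le\log n$ eventually, and hence the former. Conversely, along a subsequence on which $n\tau_n/\log^2n$ is bounded we eventually have $\log(1/\tau_n)\ge\frac12\log n$, so the former ratio is bounded there too. ∎

*Remark 4.1.* For $\mathcal G=\mathcal F_1^0$ and $\tau_n=n^{-\delta}$, $0<\delta<1$, we have

$$\rho(N_n)\sim C_*K\big(\delta^2(1-\delta)\big)^{1/5}\,n^{-(1-\delta)/5}(\log n)^{3/5}.$$

Theorem 4.1(ii) therefore shows that the order and the constant in (1.5) are best possible under the C–R conditions.
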